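# The Worst-Case Sample Cost of End-to-End Security in Seldonian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Seldonian reinforcement learning algorithm typically selects a candidate policy on part of its data and tests it on the rest. Ozisik and Thomas secured the test of a fixed candidate against $k$ fabricated trajectories. We determine the cost of securing the whole algorithm against an attacker who can read the data. Suppose that $m$ clean trajectories suffice to find a policy, with importance weights bounded by a constant, that improves on the baseline by a small amount $\Delta$. We require safety under attack with probability $1-\delta\ge0.9$, and an improvement of $\Delta/2$ on clean data. For fixed $\delta$ and trajectories of $\ell\ge8+4\log_2k$ bits, the worst-case number of trajectories needed is
$$\Theta\Big(m+\frac1{\Delta^2}+\frac k\Delta+\min\Big\{km,\frac{\sqrt{km\ell}}{\Delta}\Big\}\Big).$$
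With no bound on $\ell$, and with mixtures of policies allowed, we also find the dependence on $\delta$: the last term becomes $km/\max\{\delta,\Delta\}$, even for $k=1$. The lower bounds apply to every algorithm.

## 1 Introduction

Seldonian *reinforcement learning* (RL) algorithms promise that, with high probability, the policy they return is no worse than the one in use [2; 3]. The promise usually rests on a split of the data. A *candidate selector* proposes a policy from one part, and a *safety test* checks it on the other. Since the parts are independent, the selector need not be trusted.

Ozisik and Thomas [1] studied an attacker who reads the safety data and adds $k$ trajectories to it. Their algorithm, Panacea, restores the guarantee with a safety margin of order $k/n$, where $n$ is the size of the safety set. They hold the candidate fixed. They set aside attacks on the selector's data, reasoning that these affect how often a bad candidate is proposed but not how reliably it is rejected.

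In this paper, we ask how far their guarantee can be extended to the whole algorithm. The obstacle is that fabricated trajectories can describe the safety data to the selector. The candidate is then no longer independent of the data that tests it.

First, we show that this defeats Panacea without changing a single safety trajectory. Second, we prove lower bounds for all algorithms, whether or not they split their data. In one hard family, the selector tolerates the attacker's rate of corruption, and so does the test of any fixed candidate, yet no algorithm is both safe and useful. Finally, we give algorithms that match the lower bounds, in the two regimes stated in the abstract.

## 2 Background

We consider episodic *Markov decision processes* (MDPs) with finitely many states and actions. A trajectory $H$ has return $g(H)\in[0,1]$, and $J(\pi)$ is the expected return of policy $\pi$. Data are independent trajectories of a behavior policy $\pi_b$. As in [1], both $\pi_b$ and $J(\pi_b)$ are known.

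The *gain* of $\pi$ is $J(\pi)-J(\pi_b)$, and $\pi$ is *unsafe* if its gain is negative. A *mixture* draws one of finitely many policies at the start of each episode.

The *importance weight* $w_\pi(H)$ is the product of $\pi(S_t,A_t)/\pi_b(S_t,A_t)$ along $H$. If $\pi$ takes only actions that $\pi_b$ can take, then $\mathbf E[w_\pi(H)g(H)]=J(\pi)$. The *importance sampling* (IS) estimate is the sample mean of $w_\pi g$.

Panacea clips the weights at $c$. With IS, it accepts a candidate if the Hoeffding lower bound on its return is at least $J(\pi_b)+\alpha$, where
$$\alpha=c\Big(\frac{k}{n+k}+\sqrt{\frac{\ln(1/\delta)}{2n}}-\sqrt{\frac{\ln(1/\delta)}{2(n+k)}}\Big).\tag{1}$$

## 3 Related Work

Zhang et al. [4] bound the suboptimality of offline RL under corruption, and Lobo et al. [5] construct attacks on off-policy estimators. Our concern is the cost of certifying a policy that was learned from the corrupted data.

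The closest work compares *adaptive* adversaries, who see the sample, with *oblivious* ones, who do not. Blanc et al. [6] and Blanc and Valiant [7] show that random subsampling removes the advantage of adaptivity. At constant error, [7] turns an $n$-sample algorithm on $\ell$-bit points into one that uses $O(n^4\ell^2)$ samples. The $\tilde\Omega(n\ell)$ lower bounds in these papers concern the subsampling method only.

For insertions and arbitrary algorithms, Canonne et al. [8] prove a polynomial separation in Gaussian mean testing. Lechner et al. [9] prove an infinite one in distribution learning on an infinite domain. For safe policy improvement, we obtain bounds that hold for arbitrary algorithms and are tight jointly in $k$, $m$, $\ell$ and $\Delta$.

Several of our tools are borrowed. Rare samples that identify the distribution appear in [9; 10]. Our algorithms combine subsampling [6], the description-length argument for holdout reuse [11], and aggregation over disjoint blocks [12]. Lemma 2 uses Marton's inequality [13] and a standard second-moment calculation for spiked models [14].

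## 4 Problem Formulation

A *setting* consists of the states, the actions, $\pi_b$, and a known finite set $\mathcal H$ of well-formed trajectories. It has $\ell$ bits if $|\mathcal H|\le2^\ell$. Its MDPs are all those whose trajectories lie in $\mathcal H$.

**Assumption 1.** *Throughout, $k,m\ge1$, $0<\delta\le1/10$ and $0<\Delta\le1/1250$. The weight bound $c\ge2$ is a fixed constant.*

**Definition 1 (Improvable family).** *A selector is a possibly randomized map from $m$ trajectories to a policy. That policy takes only actions that $\pi_b$ can take, and has weights at most $c$ on $\mathcal H$. A family $\mathcal G$ of MDPs is $(m,\Delta)$-improvable if some selector, run on clean data from any $M\in\mathcal G$, has gain at least $\Delta$ with probability at least $0.9$.*

The family $\mathcal G$ represents the designer's modeling assumptions. Improvement is expected when they are right, and safety is required even when they are wrong.

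An algorithm receives an unordered collection of $N$ trajectories, may use private randomness, and returns a policy or a mixture. An attacker sees $N-k$ real trajectories and adds $k$ elements of $\mathcal H$. As in [1], we quantify over all attacks, so an attack may depend on the MDP. In particular, it may add genuine draws.

**Definition 2 (End-to-end security).** *An algorithm is secure if, for every MDP of the setting and every attack, its output is unsafe with probability at most $\delta$.*

**Definition 3 (Cost of security).** *An algorithm is useful on $\mathcal G$ if, on clean data from any $M\in\mathcal G$, its gain is at least $\Delta/2$ with probability at least $2/3$. Let $N_\ell$ be the least $N\ge m+k$ such that every $(m,\Delta)$-improvable family in every $\ell$-bit setting has a secure and useful algorithm. Define $N_\infty$ in the same way over all settings.*

If the fabricated trajectories were independent of the real ones, $O(m+\ln(1/\delta)/\Delta^2+k/\Delta)$ trajectories would suffice (Section 6). Any further cost is due to the attacker's view of the data.

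## 5 Limits of Secure Algorithms

### 5.1 An attack that leaves the safety data untouched

Take $d=k\tau$ states, actions $\pm1$, a uniform $\pi_b$, and horizon $\tau$. A real episode starts in a uniform state, lasts one step, and pays 1 exactly when the action is $+1$. Thus $J(\pi_b)=1/2$. There are $m$ real candidate trajectories and $n$ safety trajectories. The selector maximizes the IS estimate, clipped at $c=2$, over deterministic policies.

The attacker adds to the candidate data $k$ trajectories of length $\tau$ and return 1, which together visit each state once. They take action $+1$ in the states that occur in either real dataset, and $-1$ elsewhere.

Exactly one deterministic policy agrees with all $k$ of them. It gives clipped weight 2 to every rewarded trajectory, so the selector chooses it. Its expected return is at most $(m+n)/d$. Yet its estimate on the safety data is twice the fraction of $+1$ actions, which is close to 1.

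For example, let $m=n=1500$, $k=30$, $\tau=1000$ and $\delta=0.05$. By (1), Panacea accepts any estimate above $0.61$. By Hoeffding's inequality, it accepts a policy of return at most $0.1$ with probability at least $1-e^{-100}$. This does not contradict [1], whose guarantee is for a fixed candidate.

### 5.2 Bounds for all algorithms

A different selector could avoid this particular attack. Our main results show that no design avoids the problem in general.

**Theorem 1.** *For fixed $\delta$ and all $\ell\ge8+4\log_2k$,*
$$N_\ell=\Theta\Big(m+\frac1{\Delta^2}+\frac k\Delta+\min\Big\{km,\frac{\sqrt{km\ell}}\Delta\Big\}\Big).$$

**Theorem 2.** *With constants that do not depend on $\delta$,*
$$N_\infty=\Theta\Big(\frac{\ln(1/\delta)}{\Delta^2}+\frac k\Delta+\frac{km}{\max\{\delta,\Delta\}}\Big).$$

The lower bounds come from three propositions, proved in Appendices A–C.

**Proposition 1.** *In a 2-bit setting, there is an $(m,\Delta)$-improvable family on which every secure and useful algorithm has $N\ge\ln(1/\delta)/(51\Delta^2)$ and $N>k/(8\Delta)$.*

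**Proposition 2.** *There is an absolute constant $\kappa>0$ with the following property. Let $\ell\ge8+4\log_2k$ and*
$$\max\{m,5k\}\le N\le\min\{km/5000,\ \kappa\sqrt{km\ell}/\Delta\}.$$
*Then some $\ell$-bit setting has an $(m,\Delta)$-improvable family on which no $N$-trajectory algorithm is secure and useful. Moreover, the family's selector keeps its guarantee when an attacker sees its input and adds up to $km/N$ trajectories.*

**Proposition 3.** *If $m\ge6$ and $\zeta:=\max\{\delta,\Delta\}\le1/4000$, then $N_\infty\ge km/(60000\,\zeta)$.*

*Proof of Theorems 1 and 2.* The upper bounds are Propositions 4 and 5 in Section 6. We have $N_\ell\ge m$ by definition. Proposition 1 supplies the terms $\ln(1/\delta)/\Delta^2$ and $k/\Delta$, and shows that $N_\ell\ge5k$. Proposition 2 then completes Theorem 1.

Letting $\ell\to\infty$ gives $N_\infty\ge km/5000$, which yields the last term of Theorem 2 when $\zeta>1/4000$. When $m<6$, that term is $O(k/\Delta)$. Proposition 3 covers the remaining case. □

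To compare with Panacea, take an even split $m=N/2$, with $10^4\le k\le N/5$ and $\ell$ as in Theorem 1. For a fixed candidate, the attack costs a margin of order $k/N$. By Proposition 2, the whole algorithm can need a gain of order $\min\{1,\sqrt{k\ell/N}\}$ before it can act safely.

## 6 Secret Splitting: Algorithms That Attain the Bounds

Both algorithms first shuffle the data with private randomness and reserve the last $n$ trajectories for testing.

In the proofs, we replace each fabricated test trajectory by a fresh real one, and call the result the *repaired* sample. This changes each IS estimate by at most $ck/n$. Given the shuffle, the repaired sample is i.i.d. and independent of the real trajectories used for selection.

**Algorithm 1.** Run the selector on the first $m$ trajectories. Put $n=N-m$ and $q=\lfloor2km/(\delta N)\rfloor$. Return the candidate if its IS estimate is at least $J(\pi_b)+\alpha_1$, where
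$$\alpha_1=\frac{ck}n+c\sqrt{\frac{q\ell\ln2+\ln(2/\delta)}{2n}}.$$
Otherwise return $\pi_b$.

**Proposition 4.** *Algorithm 1 is secure. It is useful once $N$ exceeds a constant times*
$$m+\frac{\ln(1/\delta)}{\Delta^2}+\frac k\Delta+\min\Big\{\frac{km}\delta,\frac{\sqrt{km\ell/\delta}}\Delta\Big\}.$$

*Proof.* The selector receives $km/N$ fabricated trajectories in expectation. By Markov's inequality, it receives more than $q$ with probability at most $\delta/2$.

Condition on a shuffle that gives it at most $q$, on its real inputs, and on its randomness. Whatever the attacker writes, the candidate lies in a fixed set of at most $2^{q\ell}$ policies. Apply Hoeffding's inequality to each of them on the repaired sample. With probability at least $1-\delta/2$, no actual estimate exceeds its true value by more than $\alpha_1$. This proves security.

On clean data, with probability at least $0.81$, the candidate gains $\Delta$ and is underestimated by at most $c\sqrt{\ln(10)/(2n)}$. It is accepted if this error plus $\alpha_1$ is at most $\Delta$. The stated bound ensures this, since it gives $n\ge N/2$ and makes $q\ell/n$ either zero or a small multiple of $\Delta^2$. □

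If the fabricated trajectories are independent of the real ones, we can condition on them too and take $q=0$. This gives the benchmark stated in Section 4.

**Algorithm 2.** Run the selector independently on $B=\lceil16ck/\Delta\rceil$ disjoint blocks of size $m$. Keep the candidates whose IS estimates are at least $J(\pi_b)+3\Delta/4$. If at least $B/2$ are kept, return their uniform mixture. Otherwise return $\pi_b$.

**Proposition 5.** *Algorithm 2 is secure and useful with $N=O(km/\Delta+\ln(1/\delta)/\Delta^2)$.*

*Proof.* Choose $n=O(k/\Delta+\ln(1/\delta)/\Delta^2)$ so that
$$\eta:=\frac{ck}n+\frac c{2\sqrt n}+c\sqrt{\frac{\ln(1/\delta)}{2n}}\le\frac\Delta{80}.$$
Condition on the shuffle and on the candidates from blocks with no fabricated trajectory. Sum their absolute estimation errors on the repaired sample, and divide by $B$. This quantity has mean at most $c/(2\sqrt n)$, and one trajectory changes it by at most $c/n$. By McDiarmid's inequality, with probability at least $1-\delta$ their actual absolute errors sum to at most $B\eta$.

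There are at most $k$ other candidates, each overestimated by at most $c$. On this event, a returned mixture therefore gains at least $3\Delta/4-2(\eta+ck/B)\ge\Delta/2$.

On clean data, Markov's inequality shows that with probability at least $7/9$, at most $0.45B$ candidates gain less than $\Delta$. On the event above, at most $0.05B$ have error above $\Delta/4$. So a mixture of gain at least $\Delta/2$ is returned with probability at least $7/9-\delta>2/3$. □

## 7 Discussion

The hard instances have importance weights at most 2, so the cost is unrelated to the large weights that Panacea clips. It comes from the information a trajectory can carry. In practice, the bounds favor hiding the safety data from anyone who can write training data, or collecting it after the candidate is fixed.

Our results are worst-case over families, and particular families may be much cheaper to secure. The instances for Theorem 2 use long trajectories and many states. For finite $\ell$, we have not determined the optimal dependence on $\delta$.

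## A Common Tools and Proof of Proposition 1

All our hard MDPs are undiscounted, with actions $\pm1$ and a uniform $\pi_b$. Each has a finite set $\mathcal X$ of contexts and a *bias* $\theta:\mathcal X\to[-1,1]$. The initial state determines one of two kinds of episode.

- A *decision* lasts one step, in a uniform context $x$. Action $a$ earns $(1+az)/2$, where $z$ is a random sign with mean $\theta(x)$, independent of $a$.
- A *record* has a label and displays a string of signs. It passes through the states (label, $i$, $i$-th sign) regardless of the actions, and ends with a fair reward in $\{0,1\}$.

The set $\mathcal H$ contains all trajectories of these forms. *Deleting* a label means conditioning the initial state on not having that label.

In every such MDP, $J(\pi_b)=1/2$. Let $f(x)\in[-1,1]$ be the mean action of a policy or mixture in context $x$, and let $\langle f,\theta\rangle$ be the average of $f\theta$ over $\mathcal X$. Then
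$$\text{gain}=\tfrac12\Pr(\text{decision})\,\langle f,\theta\rangle.\tag{2}$$
Every $f$ is realized by a policy with weights at most 2, namely one that follows $\pi_b$ outside $\mathcal X$.

**Lemma 1.** *Let $M'$ be a random MDP of the setting, and $D$ a random list of $N$ elements of $\mathcal H$. Fix $I\subseteq[N]$ with $|I|\le k$, and an event $E$. Suppose that, given $E$ and $M'$, the entries outside $I$ are i.i.d. from $M'$. Then, given $E$, a secure algorithm run on $D$ with independent randomness is unsafe in $M'$ with probability at most $\delta$.*

*Proof.* Enlarge $I$ to size $k$, and condition on $E$ and $M'$. Drawing the entries in $I$ from their conditional law given the others is an attack. □

*Proof of Proposition 1.* Use one context and no records. Let $\mathcal G$ contain only the MDP with $\theta=2\Delta$, where $f=1$ gains $\Delta$. Any policy with positive gain there is unsafe when $\theta=-2\Delta$.

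The two trajectory laws have KL divergence at most $17\Delta^2$. By data processing,
$$17N\Delta^2\ge\tfrac23\ln(1/\delta)-\ln2\ge\tfrac13\ln(1/\delta).$$

Next, a sign with mean $2\Delta$ can be generated by forcing $+1$ with probability $4\Delta/(1+2\Delta)$, and otherwise drawing a sign with mean $-2\Delta$. If $N\le k/(8\Delta)$, at most $k$ positions are forced with probability at least $1/2$. Applying Lemma 1 to each such set of positions gives $\delta\ge2/3-1/2$, a contradiction. □

## B Proof of Proposition 2

Let $\mathcal X=[d]^2$. For $u\in[-1,1]^d$, put $\psi_u(i,j)=u_iu_j$, so that
$$\langle\psi_u,\psi_v\rangle=(u\cdot v/d)^2\ge0.\tag{3}$$
Write $\|\cdot\|_1$ for the average absolute value over $\mathcal X$. Let $P_{a,u}$ be the law of $N$ independent pairs $(x,z)$, where $x$ is uniform and $z$ is a sign with mean $a\psi_u(x)$.

The next lemma says that one sample can be explained by two nearly opposite biases.

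**Lemma 2.** *There is an absolute constant $\kappa_0>0$ such that the following holds if $0<h\le1/10$ and $Nh^2\le\kappa_0d$. There are random $(u,Y,u',Y')$ such that $u$ and $u'$ are each uniform on $\{\pm1\}^d$, $Y\mid u\sim P_{h,u}$, $Y'\mid u'\sim P_{-10h,u'}$, and*
$$\Pr\big(Y=Y'\text{ and }\|\psi_u-\psi_{u'}\|_1\le1/250\big)\ge0.99.$$

*Proof.* Put $\eta=100Nh^2/d$, which we may assume is at most $1/4$. For $a\in\{h,-10h\}$, let $\bar P_a$ be the average of $P_{a,u}$ over uniform $u$. For independent uniform $u$ and $v$, the variable $u\cdot v/\sqrt d$ is 1-sub-Gaussian. Hence
$$1+\chi^2(\bar P_a\|\bar P_0)=\mathbf E\big(1+a^2(u\cdot v/d)^2\big)^N\le\mathbf E\,e^{\eta(u\cdot v)^2/d}\le(1-2\eta)^{-1/2}\le1+2\eta.$$
So we can couple $Y\sim\bar P_h$ and $Y'\sim\bar P_{-10h}$ with $\Pr(Y\ne Y')\le\sqrt{2\eta}$.

Marton's inequality [13] states that any law $\nu$ on $\{\pm1\}^d$ can be coupled to the uniform law with expected Hamming distance at most $\sqrt{d\,\mathrm{KL}(\nu\|\text{uniform})/2}$.

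Draw a uniform string $\xi$ independently of $(Y,Y')$. Given $(Y,\xi)$, draw $u$ using this coupling for the posterior of $u$ given $Y$. Draw $u'$ from $(Y',\xi)$ in the same way. Both pairs then have the required laws.

The expected divergence of each posterior is a mutual information, which is at most $\mathbf E\,\mathrm{KL}(P_{a,u}\|\bar P_0)\le Na^2\le\eta d$. By Jensen's inequality and the triangle inequality, $u$ and $u'$ differ in at most $d\sqrt{2\eta}$ coordinates on average. Therefore $\mathbf E\|\psi_u-\psi_{u'}\|_1\le4\sqrt{2\eta}$. The total failure probability is at most $1001\sqrt{2\eta}$, which is below $0.01$ for small $\kappa_0$. □

**The family.** Set
$$\mu=km/N,\quad r=\lfloor\mu/5000\rfloor,\quad\tau=\lfloor\ell/4\rfloor,\quad d=r\tau,\quad h=125\Delta.$$
The hypotheses give $5000\le\mu\le k$, $h\le1/10$ and $d\ge\mu\ell/50000$. For small enough $\kappa$, they also give $Nh^2\le\kappa_0d$.

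The family is indexed by five strings $u_1,\dots,u_5\in\{\pm1\}^d$, each cut into $r$ pieces of length $\tau$. For each $(t,j)\in[5]\times[r]$, an episode is a record with label $(t,j)$ with probability $k/(2Nr)$. That record displays piece $j$ of $u_t$. With the remaining probability, which is at least $1/2$, the episode is a decision with
$$\theta=\frac h5\sum_{t=1}^5\psi_{u_t}.$$
The setting has $\ell$ bits, since $|\mathcal H|\le4d^2+10r4^\tau\le14k^22^{\ell/2}\le2^\ell$.

**A robust selector.** Among $m$ real trajectories, each label appears $\lambda=\mu/(2r)\ge2500$ times in expectation. To form piece $j$ of an estimate $\hat u_t$, add the strings labeled $(t,j)$, divide by $\lambda$, and clip each coordinate to $[-1,1]$. Return $f=\frac15\sum_t\psi_{\hat u_t}$.

Suppose a label has $X$ real and $F$ fabricated records. On its piece, each coordinatewise product of $\hat u_t$ and $u_t$ is at least $1-(1-X/\lambda)_+-F/\lambda$. Also $\mathbf E(1-X/\lambda)_+\le\lambda^{-1/2}\le1/50$. So with probability at least $0.9$, the average of $(1-X/\lambda)_+$ over labels is at most $1/5$.

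On that event, for any choice of at most $\mu$ fabricated trajectories,
$$\sum_t\hat u_t\cdot u_t/d\ge4-\mu/(\lambda r)=2.$$
By (3) and Cauchy–Schwarz, $\langle f,\theta\rangle\ge\frac h{25}\cdot\frac45=4\Delta$. By (2), the gain is at least $\Delta$.

**The attack.** Suppose an algorithm is secure and useful. Run it on clean data, with $u_1,\dots,u_5$ independent and uniform. With probability at least $2/3$, its output $f$ satisfies $\langle f,\theta\rangle\ge\Delta$. Hence there is a fixed $s\in[5]$ such that, with probability at least $2/15$,
$$y:=\langle f,\psi_{u_s}\rangle=\max_t\langle f,\psi_{u_t}\rangle\ge1/125.\tag{4}$$

We generate this experiment from Lemma 2. Set $u_s=u$, and draw the other strings, the episode types and the actions independently. If position $i$ is a decision, take its context $x_i$ from the $i$-th pair of $Y$. With probability $1/5$, take its sign from that pair too. Otherwise draw a sign with mean $\frac h4\sum_{t\ne s}\psi_{u_t}(x_i)$. The resulting list $D$ has the clean law.

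Build $D'$ with the same records and auxiliary randomness, but from $Y'$. Let $M'$ be the MDP with the labels $(s,\cdot)$ deleted and with bias
$$\theta'=\frac h5\Big(\sum_{t\ne s}\psi_{u_t}-10\psi_{u'}\Big).$$
Let $I$ be the set of positions with labels $(s,\cdot)$. Given $I$ and $M'$, the other entries of $D'$ are i.i.d. from $M'$. Since $|I|$ is binomial with mean $k/2$, Chebyshev's inequality gives $\Pr(|I|>k)\le2/k<0.01$.

With probability at least $2/15-0.02>1/10$, we have (4), the event of Lemma 2, and $|I|\le k$ together. In that case $D'=D$ and $\langle f,\psi_{u'}\rangle\ge y/2$, so
$$\langle f,\theta'\rangle\le\tfrac h5(4y-5y)<0.$$
The output is then unsafe in $M'$. Lemma 1, applied to each value of $I$, bounds this probability by $\delta\le1/10$, a contradiction. □

## C Proof of Proposition 3

Let $N=N_\infty$, $p=3/m$, $\rho=32\Delta$ and $T=\lceil5Np/k\rceil$. We show that
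$$2/3\le40\rho T+2\delta T.\tag{5}$$
This gives $T\ge1/(1923\zeta)$. Since $15N/(km)\ge T-1\ge1/(4000\zeta)$, the proposition follows.

We may assume $\rho T\le1/20$, since otherwise (5) is immediate. Take $\mathcal X=[d]$ and let $d\to\infty$ with all other parameters fixed. Below, $o(1)$ terms vanish in probability, uniformly over algorithms.

**The family.** An MDP is specified by a bias $\theta\in\{\pm1\}^d$ and *centers* $u_1,\dots,u_T\in\{\pm1\}^d$. An episode is a decision with probability $1-p\ge1/2$. Otherwise it is a record with a uniform label $t\in[T]$, and it displays a new random string $v$. Independently for each $x$, the sign $v(x)$ copies $u_t(x)$ with probability $1/2$, and is otherwise a *fresh* fair sign.

Let $\mathcal G$ contain the MDPs with $\langle u_t,\theta\rangle\ge\rho/2$ for all $t$. The selector returns any displayed string as $f$. One exists with probability at least $1-e^{-3}$. With probability tending to 1, all displayed strings satisfy $\langle v,\theta\rangle\ge\rho/8$. By (2), $\mathcal G$ is $(m,\Delta)$-improvable for large $d$, so it has a secure and useful algorithm.

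Draw $\theta$ uniformly. Independently for each $t$ and $x$, let $u_t(x)$ copy $\theta(x)$ with probability $\rho$, and otherwise be a fair sign. The resulting MDP lies in $\mathcal G$ with probability tending to 1. Let $D$ be clean data from it, let $f$ be the algorithm's output, and let $K_t$ count the records with label $t$.

**Alternative MDPs.** Call $x$ *free* if no decision in $D$ visits it and no center copied $\theta(x)$. We define two kinds of alternative.

- **Label $t$.** Delete label $t$, and replace $\theta(x)$ by $-u_t(x)$ at every free $x$.
- **Position $j$.** Suppose position $j$ holds a record with string $v$. Replace $\theta(x)$ by $-v(x)$ at each free $x$ where this record, and all later records with its label, are fresh.

Condition on the episode types, the labels, the visited contexts, and all choices of whether to copy. Each replacement then exchanges one fair sign for another. Both are independent of the retained centers and of the retained data, meaning the data outside label $t$ or outside position $j$. So the replacement does not change the joint law of the bias, the retained centers and the retained data.

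Call label $t$ *eligible* if $K_t\le k$. Call a position *eligible* if it holds a record whose label has $K_t>k$.

For label $t$, apply Lemma 1 to each event that the label occupies exactly a set $I$ with $|I|\le k$. The probability that $f$ is unsafe for some eligible label is at most $\delta T$.

For positions, fix a label $t$, a set $I$ of size $k$, and $j\in I$. Apply Lemma 1 to the event that all positions in $I$ have label $t$. Every eligible position belongs to such a triple. So $f$ is unsafe for some eligible position with probability at most
$$\delta\,Tk\binom Nk(p/T)^k\le\delta\,Tk(e/5)^k\le\delta T.$$
Altogether,
$$\Pr(f\text{ is unsafe in some eligible alternative})\le2\delta T.\tag{6}$$

**Posterior means.** Condition on the episode types, labels and visited contexts, and fix an unvisited $x$. Let $Q$ be the law of the variables at $x$ given that $x$ is free. Let $\nu_t(x)$ be the $Q$-mean of $u_t(x)$ given the displayed signs. Under $Q$, the $\nu_t$ are independent, centered, and bounded by 1.

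Given $\theta(x)=\pm1$, the displayed signs have density $\prod_t(1\pm\rho\nu_t)$ with respect to $Q$. Write this product as $Z\pm O$, where $Z$ and $O$ collect the terms of even and odd degree. By Bayes' rule,
$$\mathbf E[\theta(x)\mid D]=O/Z,\qquad\phi(x):=\Pr(x\text{ is free}\mid D)=(1-\rho)^T/Z.$$

Write $O=\rho\sum_t\nu_t+R$. Distinct products of the $\nu_t$ are orthogonal under $Q$, so
$$\mathbf E|R/Z|=\mathbf E_Q|R|\le\Big(\sum_{i\ge3}\binom Ti\rho^{2i}\Big)^{1/2}\le(T\rho^2)^{3/2}\le\Delta/10.$$
The at most $N$ visited contexts contribute $o(1)$ to inner products, so we ignore them. The law of large numbers, applied to $|R/Z|$, gives
$$y:=\langle f,O/Z\rangle\le\rho(1-\rho)^{-T}\sum_t\langle f,\phi\nu_t\rangle+\Delta/10+o(1).\tag{7}$$

Each alternative bias $\theta'$ has posterior mean $O/Z-\Gamma$, for a correction $\Gamma$. For label $t$, the correction is $\Gamma=\phi\nu_t$.

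For positions, suppose label $t$ displays the signs $v=(v_1,\dots,v_K)$ at $x$, in order. Let $F_i$ be the event that records $i,\dots,K$ are fresh at $x$. The correction for the $i$-th record is $\Gamma_i=\phi\,v_i\,Q(F_i\mid v)$.

Define $e_i\pm o_i=\prod_{l\le i}(1\pm v_l/2)$, with $e_0=1$ and $o_0=0$. Then
$$\nu_t=\frac{o_K}{e_K},\qquad o_i-o_{i-1}=\frac{v_ie_{i-1}}2,\qquad Q(F_i\mid v)=\frac{2^{-(K-i+1)}e_{i-1}}{e_K}.$$
Telescoping yields $\phi\nu_t=\sum_{i=1}^K2^{K-i}\Gamma_i$.

Thus $\sum_t\phi\nu_t$ is a nonnegative combination of the corrections of eligible alternatives. Its coefficients do not depend on $x$, and their sum is at most
$$W=\sum_t\big(\mathbf 1\{K_t\le k\}+2^{K_t}\mathbf 1\{K_t>k\}\big).$$
Each $K_t$ is binomial with mean at most $k/5$, so
$$\mathbf E[2^{K_t};K_t>k]\le2^{-k}\,\mathbf E\,4^{K_t}\le2^{-k}e^{3k/5}\le1.$$
Hence $\mathbf EW\le2T$, and $\Pr(\rho W>1/20)\le40\rho T$.

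**Conclusion.** Given $D$ and the algorithm's randomness, $f$ is fixed and the variables at distinct unvisited contexts are independent. Therefore $\langle f,\theta\rangle=y+o(1)$. Likewise, $\langle f,\theta'\rangle=y-\langle f,\Gamma\rangle+o(1)$ for each of the at most $N+T$ alternatives.

Suppose the gain is at least $\Delta/2$ and $\rho W\le1/20$. We discard events of vanishing probability. By (2), $y\ge\Delta-o(1)$. Since $(1-\rho)^T\ge0.95$, inequality (7) gives $\sum_t\langle f,\phi\nu_t\rangle\ge y/(2\rho)$. Some eligible alternative therefore has
$$\langle f,\Gamma\rangle\ge\frac y{2\rho W}\ge10y,$$
and $f$ is unsafe in it.

By usefulness, this happens with probability at least $2/3-40\rho T-o(1)$. Comparing with (6) proves (5). □
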